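\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\theprop}{S\arabic{prop}}
\renewcommand{\thelem}{S\arabic{lem}}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\SX}{\Sigma_X}
\newcommand{\SZ}{\Sigma_Z}
\newcommand{\hSX}{\widehat{\Sigma}_X}
\newcommand{\hSW}{\widehat{\Sigma}_W}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hB}{\widehat{B}}

\title{A short proof of the shrinkage formula for\\ trans-ancestry genetic correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
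\maketitle

\begin{abstract}
The purpose of this paper is to give an elementary proof of the main theorem of
Zhao, Yang and Zhu, which determines the limiting correlation between a trait in
one population and a polygenic score trained in another. The proof consists of
two short variance calculations and uses no random matrix theory. We regard the
marginal estimator as an average over individuals. In its squared norm, pairs of
distinct individuals produce one term of the shrinkage factor, and individuals
paired with themselves produce the other. The same calculation, with a genetic
variant in the role of the trait, handles unequal effect variances. We keep the
generality of the original theorem: two different linkage disequilibrium (LD)
matrices, non-identically distributed effects, and only four moments. The second
sample may grow arbitrarily slowly, and the argument also covers reference panels.

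\medskip
\noindent\textbf{Keywords.} GWAS; Marginal estimator; Polygenic score;
Trans-ancestry genetic correlation; U-statistic.
\end{abstract}

\section{Introduction}\label{sec1}

Genome-wide association studies (GWAS) are much larger in some ancestry groups
than in others. A common way to compare two groups is therefore to train a
polygenic score in the larger study and correlate it with a trait observed in
the smaller one. \citet{ZYZ} showed that this correlation is asymptotically the
genetic correlation times an explicit shrinkage factor, which depends on the two
heritabilities, the training sample size and the two LD matrices. This is their
Theorem~1, and their bias-corrected estimator rests on it. The case of
independent variants and i.i.d.\ effects is due to \citet{ZZ}.

A proof has to overcome two difficulties. The first is that the squared norm of
the score is a quadratic form in a product of three sample covariance matrices.
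The second is that the effects have unequal variances, and the assumption that
balances them against LD is stated in terms of a sample covariance matrix.
\citet{ZYZ} average over the effects first, which leaves traces of products of
random matrices to be controlled. Their argument uses the relations between
sample and population spectral moments \citep[Lemma~2.16]{YZB}, two extensions
of a moment inequality of \citet[Lemma~B.26]{BS}, and a concentration lemma for
quadratic forms in products of sample covariance matrices. The required means
are listed without derivation. (All comparisons here refer to the March 2022
arXiv version and its supplement.) The closest later work that we know of is
\citet{FHFZ}, who obtain a central limit theorem for the same statistic by
sequential conditioning and martingale methods. They assume eight moments for
the genotypes, and the same LD matrix and effects in both cohorts, so their
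result does not contain the theorem considered here.

We average over individuals first and over effects last. Both difficulties are
then resolved by one estimate for the squared norm of a sample mean,
Lemma~\ref{lem2}. We apply it once to the trait, and once to each variant
regarded as a trait. No spectral limit, operator norm bound or exact fourth
moment formula for a sample covariance matrix is needed, and nothing is quoted
beyond textbook inequalities.

The ingredients have a history. Separating the diagonal from the squared norm of
a high-dimensional mean is the device of \citet{BSa} and \citet{CQ}, and the
variance of what remains is computed as in \citet{H}. In regression, \citet{D}
used the moments of $\|X^Ty\|^2$ under a Gaussian design, and \citet{KV}
analyzed its off-diagonal part under fourth moment conditions. Conditioning on
one source of randomness at a time is also the strategy of \citet{FHFZ}. Our
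contribution is to reduce the whole theorem, including its sample-based balance
assumption, to this estimate and the usual variance bound for a bilinear form.

Section~\ref{sec2} sets out the model. Section~\ref{sec3} states the theorem, and
Section~\ref{sec4} its analogue for reference panels. Section~\ref{sec5} gives an
example concerning the moment assumption, and Section~\ref{sec6} concludes.
Complete proofs are in the appendices.

\section{Modeling framework}\label{sec2}

\subsection{Model setups and assumptions}\label{sec2.1}

Two studies record the same $p$ variants, typically single nucleotide
polymorphisms (SNPs):
\begin{itemize}
\item Population-I GWAS: genotypes $X\in\bbR^{n\times p}$ and trait $y\in\bbR^n$;
\item Population-II GWAS: genotypes $Z\in\bbR^{n_z\times p}$ and trait $y_z\in\bbR^{n_z}$.
\end{itemize}
The traits follow the linear models
\begin{equation}\label{model}
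y=X\beta+\epsilon,\qquad y_z=Z\alpha+\epsilon_z,
\end{equation}
where $X$, $Z$, $\epsilon$, $\epsilon_z$ and the pair $(\beta,\alpha)$ are
mutually independent. Limits are taken as $p\to\infty$. Sample sizes and
distributions may depend on $p$, but the constants $0<c\le K<\infty$ may not. We
write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, $e_j$ for the $j$th coordinate vector, and $\hSX=n^{-1}X^TX$.

\paragraph{SNP data} The genotypes satisfy the following.

\begin{condition}\label{con1}\leavevmode
\begin{enumerate}[(a).]
\item $X=X_0\SX^{1/2}$ and $Z=Z_0\SZ^{1/2}$. Each of $X_0$ and $Z_0$ has i.i.d.\
centered entries of unit variance and fourth moment at most $K$. The matrices
$\SX$ and $\SZ$ are deterministic and symmetric, with unit diagonal and
eigenvalues in $[c,K]$.
\item The empirical spectral distributions of $\SX\SZ$ and $\SX^2\SZ$ have weak
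limits, whose means are denoted by $b_1(\SX\SZ)$ and $b_1(\SX^2\SZ)$.
\item $p/n\to\omega\in(0,\infty)$ and $n_z\to\infty$.
\end{enumerate}
\end{condition}

The matrix $\SX^k\SZ$ is similar to $\SZ^{1/2}\SX^k\SZ^{1/2}$, so its eigenvalues
lie in $[c^{k+1},K^{k+1}]$. Part (b) therefore gives
\begin{equation}\label{bb}
p^{-1}\tr(\SX\SZ)\to b:=b_1(\SX\SZ)>0,\qquad
p^{-1}\tr(\SX^2\SZ)\to b':=b_1(\SX^2\SZ)>0.
\end{equation}

\paragraph{Genetic effects and random errors}
Put $\Phi_{\beta\beta}=p\E(\beta\beta^T)$, $\Phi_{\alpha\alpha}=p\E(\alpha\alpha^T)$
and $\Phi_{\beta\alpha}=p\E(\beta\alpha^T)$. Let $\phi_\beta^2$, $\phi_\alpha^2$
and $\phi_{\beta\alpha}$ be their traces divided by $p$.

\begin{condition}\label{con2}\leavevmode
\begin{enumerate}[(a).]
\item The pairs $(\beta_j,\alpha_j)$, $1\le j\le p$, are independent and centered,
so the three matrices above are diagonal. Moreover $\phi_\beta,\phi_\alpha>0$ and
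\begin{equation}\label{fourth}
\sum_{j=1}^p\Big(\frac{\E\beta_j^4}{\phi_\beta^4}
+\frac{\E\alpha_j^4}{\phi_\alpha^4}\Big)\to0.
\end{equation}
The entries of $\epsilon$ are i.i.d.\ and centered, with variance
$\sigma_\epsilon^2\ge0$ and fourth moment at most
$K(\phi_\beta^2+\sigma_\epsilon^2)^2$. The same holds for $\epsilon_z$, with
$\sigma_{\epsilon_z}^2$ and $\phi_\alpha^2$.
\item The effects are balanced against LD:
\begin{align*}
\tr(\SX\SZ\Phi_{\beta\alpha})&=\phi_{\beta\alpha}\tr(\SX\SZ)\{1+o(1)\},\\
\tr(\hSX\SZ\hSX\Phi_{\beta\beta})&=\phi_\beta^2\tr(\hSX^2\SZ)\{1+o_p(1)\}.
\end{align*}
\end{enumerate}
\end{condition}

These are the conditions of \citet{ZYZ}, with two conventions written out.
Independence across variants is stated in the text after their Condition~2. They
also require finite fourth moments, and their supplement takes the fourth-order
quantities of the effects to have the natural size $p^{-2}$. On that scale the sum
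in \eqref{fourth} is $O(1/p)$, whereas we only ask that it tend to zero.
Section~\ref{sec5} shows that the theorem is false if no uniformity in $p$ is
understood. We have dropped the assumptions that the proof does not use: the
limit of $p/n_z$, the remaining spectral limits, the limiting proportions of
nonzero effects, the sign restriction on $\Phi_{\beta\alpha}$, and a third
balance relation.

\subsection{Heritability and trans-ancestry genetic correlation}\label{sec2.2}

The heritabilities and the genetic correlation are
\[
h_\beta^2=\frac{\|X\beta\|^2}{\|X\beta\|^2+\|\epsilon\|^2},\qquad
h_\alpha^2=\frac{\|Z\alpha\|^2}{\|Z\alpha\|^2+\|\epsilon_z\|^2},\qquad
\varphi_{\beta\alpha}=\frac{\beta^T\alpha}{\|\beta\|\,\|\alpha\|}.
\]
We show in Proposition~\ref{prop1} that they differ by $o_p(1)$ from
$\phi_\beta^2/(\phi_\beta^2+\sigma_\epsilon^2)$,
$\phi_\alpha^2/(\phi_\alpha^2+\sigma_{\epsilon_z}^2)$ and
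$\phi_{\beta\alpha}/(\phi_\beta\phi_\alpha)$, respectively. Both theorems below
hold with either the random or the deterministic versions.

\section{Estimation using genetic-predicted traits}\label{sec3}

Define the marginal estimator, the predicted trait and the uncorrected
correlation by
\[
\hb=n^{-1}X^Ty,\qquad \hy_\beta=Z\hb,\qquad
G_{\beta\alpha}=\frac{y_z^T\hy_\beta}{\|y_z\|\,\|\hy_\beta\|}.
\]
The following is Theorem~1 of \citet{ZYZ}.

\begin{thm}\label{thm1}
Assume model \eqref{model} and Conditions~\ref{con1} and~\ref{con2}. Whatever the
values of $h_\beta^2,h_\alpha^2\in(0,1]$ and $\varphi_{\beta\alpha}\in[-1,1]$,
\[
G_{\beta\alpha}=\varphi_{\beta\alpha}\,h_\alpha
\Big[\frac{b_1(\SX^2\SZ)}{b_1^2(\SX\SZ)}
+\frac{\omega}{h_\beta^2\,b_1(\SX\SZ)}\Big]^{-1/2}+o_p(1).
\]
\end{thm}

The proof explains the two terms in brackets. Let $x_i^T$ be the $i$th row of
$X$. Given the training data, the score of a new individual has variance
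\[
\hb^T\SZ\hb=n^{-2}\sum_{i\ne j}y_iy_j\,x_i^T\SZ x_j
+n^{-2}\sum_i y_i^2\,x_i^T\SZ x_i .
\]
The first part is close to $\beta^T\SX\SZ\SX\beta$ and gives the first term. In
the second part, $x_i^T\SZ x_i$ can be replaced by its mean $\tr(\SX\SZ)$, and
this gives the term proportional to $\omega$.

\paragraph{Consistent estimator of $\varphi_{\beta\alpha}$}
When the heritabilities have positive limits, so does the factor multiplying
$\varphi_{\beta\alpha}$ in Theorem~\ref{thm1}. Dividing $G_{\beta\alpha}$ by it
gives the estimator $G^M_{\beta\alpha}$ of \citet{ZYZ}, and
$G^M_{\beta\alpha}=\varphi_{\beta\alpha}+o_p(1)$.

\section{Reference panels in trans-ancestry analysis}\label{sec4}

Let $W\in\bbR^{n_w\times p}$ be independent of all the variables in
\eqref{model}. Suppose that each row is centered, with covariance $\SX$ or $\SZ$.
This includes the three panels of \citet{ZYZ}. For fixed $\lambda>0$, put
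\[
\hSW=n_w^{-1}W^TW,\qquad R=(\hSW+\lambda I_p)^{-1},\qquad \hy_{\beta_W}=ZR\hb,
\]
and define $G^W_{\beta\alpha}$ as $G_{\beta\alpha}$ with $\hy_{\beta_W}$ in place
of $\hy_\beta$. Their balance assumption now reads as follows.

\begin{condition}\label{con3}
With $R$ as above,
\begin{align*}
\tr(\SX R\SZ\Phi_{\beta\alpha})&=\phi_{\beta\alpha}\tr(\SX R\SZ)\{1+o_p(1)\},\\
\tr(\hSX R\SZ R\hSX\Phi_{\beta\beta})&=\phi_\beta^2\tr(\hSX^2R\SZ R)\{1+o_p(1)\}.
\end{align*}
\end{condition}

\begin{thm}\label{thm2}
Assume model \eqref{model} and Conditions~\ref{con1}--\ref{con3}. For any panel
sizes $n_w\ge1$,
\[
G^W_{\beta\alpha}=\varphi_{\beta\alpha}\,h_\alpha\,
\frac{h_\beta V_1}{(\omega V_2+h_\beta^2V_3)^{1/2}}+o_p(1),
\]
where $V_1=p^{-1}\tr(\SZ R\SX)$, $V_2=p^{-1}\tr(R\SZ R\SX)$ and
$V_3=p^{-1}\tr(R\SZ R\SX^2)$.
\end{thm}

This is Theorem~2 of \citet{ZYZ} in the form given in their supplement. Their
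main text places $V_1$ under the square root, which is a misprint, since
$G^W_{\beta\alpha}$ does not change when $R$ is multiplied by a positive scalar.

\section{An example with two dominant variants}\label{sec5}

We show that \eqref{fourth} cannot be replaced by finiteness of the fourth
moments for each $p$. Take $n=n_z=p$ divisible by four, Gaussian genotypes and
zero errors. Let $\SX=\SZ=\Sigma$ be block diagonal, with $I_{p/2}$ followed by
$p/4$ correlation matrices of order two with off-diagonal entry $1/2$. The
diagonal of $\Sigma^3$ equals $1$ on the first half and $7/4$ on the second, and
$b=9/8$, $b'=11/8$. Let
\[
\alpha\sim N(0,I_p/p),\qquad \beta=\alpha+g_1e_1+g_2e_p,
\]
where $g_1,g_2$ are standard normal, independent of each other and of the rest.
Then $\Phi_{\alpha\alpha}=\Phi_{\beta\alpha}=I_p$, $\phi_\beta^2=3$ and
$p^{-1}\tr(\Sigma^3\Phi_{\beta\beta})=33/8=\phi_\beta^2b'$.

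Equations \eqref{fixed} and \eqref{weights} below use neither \eqref{fourth} nor
Condition~\ref{con2}(b). By \eqref{weights}, the second balance relation holds.
Every other assumption except \eqref{fourth} is immediate, including those we
dropped. By \eqref{fixed},
\[
G_{\beta\alpha}=9\{8(20+17g_1^2+23g_2^2)\}^{-1/2}+o_p(1).
\]
However, $\varphi_{\beta\alpha}=(1+g_1^2+g_2^2)^{-1/2}+o_p(1)$, so the formula in
Theorem~\ref{thm1} would give $9\{8(20+20g_1^2+20g_2^2)\}^{-1/2}$. The two limits
differ almost surely. The deterministic version also fails, because the limit of
$G_{\beta\alpha}$ is random.

\section{Discussion}\label{sec6}

The shrinkage formula is a law of large numbers, and each assumption enters at a
definite place. The entries of $X_0$ and $Z_0$ need to be independent within a
row only for the variance bound \eqref{geno}. Independence of the effects and
\eqref{fourth} serve only to replace bilinear forms by their means. For i.i.d.\
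effects, \eqref{fourth} is the kurtosis condition that \citet{ADS} identified in
heritability estimation. Step~1 of the proof also applies to deterministic
effects of bounded norm, so \eqref{fixed} gives the limit when the effects are
sparse or unbalanced. We have not revisited the calculation of the variance of
$G^M_{\beta\alpha}$ in \citet{ZYZ}, which is not part of either theorem.

\appendix

\section{Appendix: main proofs}\label{appA}

Write $U\simeq V$ for $U-V=o_p(1)$. Multiplying $(\beta,\epsilon)$ or
$(\alpha,\epsilon_z)$ by a positive number changes neither the conditions nor the
conclusions. We may therefore assume that
\begin{equation}\label{norm}
\phi_\beta^2+\sigma_\epsilon^2=\phi_\alpha^2+\sigma_{\epsilon_z}^2=1.
\end{equation}
The next proposition is proved in Section~\ref{appB1}.

\begin{prop}\label{prop1}
Assume \eqref{model}, \eqref{norm} and Conditions~\ref{con1} and~\ref{con2}. Then
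\begin{gather}
h_\beta^2\simeq\phi_\beta^2,\qquad h_\alpha^2\simeq\phi_\alpha^2,\qquad
\varphi_{\beta\alpha}\simeq\phi_{\beta\alpha}/(\phi_\beta\phi_\alpha),\label{par}\\
n_z^{-1}\|y_z\|^2\simeq1,\qquad
n_z^{-1}y_z^T\hy_\beta\simeq\phi_{\beta\alpha}b,\qquad
n_z^{-1}\|\hy_\beta\|^2\simeq\phi_\beta^2b'+\omega b.\label{three}
\end{gather}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The right sides of \eqref{par} and \eqref{three} are bounded, and $\omega b>0$.
By uniform continuity on compact sets,
\[
G_{\beta\alpha}\simeq\frac{\phi_{\beta\alpha}\,b}{(\phi_\beta^2b'+\omega b)^{1/2}}
\simeq\frac{\varphi_{\beta\alpha}h_\alpha h_\beta\,b}{(h_\beta^2b'+\omega b)^{1/2}}
=\varphi_{\beta\alpha}h_\alpha
\Big[\frac{b'}{b^2}+\frac{\omega}{h_\beta^2b}\Big]^{-1/2}.\qedhere
\]
\end{proof}

\section{Theoretical details}\label{appB}

\subsection{Results for $G_{\beta\alpha}$}\label{appB1}

Below, $C$ denotes a constant depending only on $K$ and $\sup(p/n)$. A constant
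$C_L$ may also depend on $L$, and is taken nondecreasing in $L$. The first lemma
is a standard bound; compare the second moment case of
\citet[Lemma~B.26]{BS}.

\begin{lem}\label{lem1}
Let $(u_j,v_j)$, $1\le j\le p$, be independent pairs of centered variables with
finite fourth moments. For any deterministic $p\times p$ matrix $A$,
\[
\Var(u^TAv)\le\sum_{j,k}A_{jk}^2(\E u_j^4+\E v_k^4)
\le\|A\|^2\sum_j(\E u_j^4+\E v_j^4).
\]
\end{lem}

\begin{proof}
Two terms $A_{jk}u_jv_k$ with different index sets $\{j,k\}$ are uncorrelated:
either they are independent, or some index occurs exactly once in their product.
At most two terms share an index set, so the variance is at most
$2\sum_{j,k}A_{jk}^2\E(u_j^2v_k^2)$. Now use $2u_j^2v_k^2\le u_j^4+v_k^4$, and note
that each row and column of $A$ has norm at most $\|A\|$.
\end{proof}

Let $x^T$ be a row of $X$ or $Z$, with covariance $\Sigma$. Apply the first
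inequality to the corresponding row of $X_0$ or $Z_0$ and the matrix
$\Sigma^{1/2}A\Sigma^{1/2}$, and then take $A=aa^T$. This gives
\begin{equation}\label{geno}
\Var(x^TAx)\le C\|A\|_F^2,\qquad \E(a^Tx)^4\le C\|a\|^4.
\end{equation}

\begin{lem}\label{lem2}
Assume Condition~\ref{con1}. Let $t_1,\dots,t_n$ be real variables such that the
pairs $(x_i,t_i)$ are i.i.d.\ and $\E t_1^4\le L$. Put $m=n^{-1}\sum_it_ix_i$ and
$\mu=\E m$. For a deterministic vector $a$ and a deterministic symmetric matrix
$A$, both of norm at most $L$,
\[
\E|a^Tm-a^T\mu|
+\E\big|m^TAm-\mu^TA\mu-n^{-1}\tr(A\SX)\E t_1^2\big|\le C_Ln^{-1/2}.
\]
\end{lem}

\begin{proof}
Put $M=\E(t_1^2x_1x_1^T)$. For a unit vector $v$, Cauchy--Schwarz and
\eqref{geno} give
\[
(v^T\mu)^2\le v^TMv\le\{\E t_1^4\,\E(v^Tx_1)^4\}^{1/2}\le C_L.
\]
Thus $\|\mu\|,\|M\|\le C_L$. The bound for the linear form follows from
$\Var(a^Tm)\le a^TMa/n$.

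Next, $m^TAm=n^{-2}\sum_{i,j}k_{ij}$ with $k_{ij}=k_{ji}=t_it_j\,x_i^TAx_j$. The
off-diagonal part $U=n^{-2}\sum_{i\ne j}k_{ij}$ has mean $(1-1/n)\mu^TA\mu$. Terms
with no common index are independent. Counting the pairs of terms with two
common indices and with one, we get
\[
\Var(U)\le\frac{2}{n^2}\E k_{12}^2+\frac4n\E(k_{12}k_{13})
=\frac{2}{n^2}\tr(AMAM)+\frac4n\mu^TAMA\mu\le\frac{C_L}{n},
\]
since $p\le Cn$. Hence $\E|U-\mu^TA\mu|\le C_Ln^{-1/2}$.

For the diagonal part, put $\tau=\tr(A\SX)=\E(x_1^TAx_1)$ and write
\[
\frac1{n^2}\sum_ik_{ii}-\frac\tau n\E t_1^2
=\frac1{n^2}\sum_it_i^2(x_i^TAx_i-\tau)
+\frac\tau n\cdot\frac1n\sum_i(t_i^2-\E t_1^2).
\]
By Cauchy--Schwarz and \eqref{geno}, the first term on the right has expected
absolute value at most $C_L\|A\|_F/n\le C_Ln^{-1/2}$. That of the second is at
most $(|\tau|/n)(L/n)^{1/2}\le C_Ln^{-1/2}$.
\end{proof}

We apply these bounds conditionally. This is justified because
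$\E(|U|\mid\mathcal F)=o_p(1)$ implies $U=o_p(1)$, as is seen from
$\E\min(|U|,1)\le\E\min\{\E(|U|\mid\mathcal F),1\}$.

\begin{proof}[Proof of Proposition~\ref{prop1}]
Put $B=\SX\SZ\SX$ and $\hB=\hSX\SZ\hSX$.

\medskip\noindent\emph{Step 1: averaging over individuals.}
By \eqref{norm}, $\E\|\beta\|^2$ and $\E\|\alpha\|^2$ are at most one. Condition
on $(\beta,\alpha)$ and apply Lemma~\ref{lem2} with $t_i=y_i$. Then $m=\hb$,
$\mu=\SX\beta$ and $\E t_1^2=\beta^T\SX\beta+\sigma_\epsilon^2$, and \eqref{geno}
allows $L=O_p(1)$. The choice $A=I_p$ shows that $\|\hb\|=O_p(1)$.

Now condition on $(\alpha,\hb)$, which is independent of $(Z,\epsilon_z)$. The
$n_z$ pairs of corresponding entries of $y_z$ and $\hy_\beta$ are i.i.d., with
fourth moments $O_p(1)$ by \eqref{geno}. Chebyshev's inequality gives the first
relation in each line below. Lemma~\ref{lem2} with $a=\SZ\alpha$ and $A=\SZ$,
together with \eqref{bb}, gives the other two:
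\begin{equation}\label{fixed}
\begin{aligned}
n_z^{-1}\|y_z\|^2&\simeq\alpha^T\SZ\alpha+\sigma_{\epsilon_z}^2,\\
n_z^{-1}y_z^T\hy_\beta&\simeq\alpha^T\SZ\hb\simeq\alpha^T\SZ\SX\beta,\\
n_z^{-1}\|\hy_\beta\|^2&\simeq\hb^T\SZ\hb
\simeq\beta^TB\beta+\omega b\,(\beta^T\SX\beta+\sigma_\epsilon^2).
\end{aligned}
\end{equation}
Chebyshev's inequality also gives $n^{-1}\|X\beta\|^2\simeq\beta^T\SX\beta$ and
$n^{-1}\|\epsilon\|^2\simeq\sigma_\epsilon^2$, and likewise in Population~II.

\medskip\noindent\emph{Step 2: averaging over effects.}
Let $A$ be deterministic with bounded norm. By Lemma~\ref{lem1} and
\eqref{fourth}, $u^TAv\simeq\E(u^TAv)$ for
$u,v\in\{\beta/\phi_\beta,\alpha/\phi_\alpha\}$. With $A=I_p$ this gives
$\varphi_{\beta\alpha}\simeq\phi_{\beta\alpha}/(\phi_\beta\phi_\alpha)$. Since
$\phi_\beta,\phi_\alpha\le1$, the same relation holds for
$u,v\in\{\beta,\alpha\}$. Using the unit diagonals of $\SX$ and $\SZ$ and the
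first relation in Condition~\ref{con2}(b), we obtain
\begin{gather*}
\beta^T\SX\beta\simeq\phi_\beta^2,\qquad
\alpha^T\SZ\alpha\simeq\phi_\alpha^2,\qquad
\beta^TB\beta\simeq p^{-1}\tr(B\Phi_{\beta\beta}),\\
\alpha^T\SZ\SX\beta\simeq p^{-1}\tr(\SX\SZ\Phi_{\beta\alpha})
\simeq\phi_{\beta\alpha}b.
\end{gather*}
In view of Step~1 and \eqref{norm}, it only remains to show that
$p^{-1}\tr(B\Phi_{\beta\beta})\simeq\phi_\beta^2b'$.

\medskip\noindent\emph{Step 3: a variant as the trait.}
Apply Lemma~\ref{lem2} with $t_i=X_{ij}$ and $A=\SZ$. Now $m=\hSX e_j$,
$\mu=\SX e_j$ and $\E t_1^2=1$. By \eqref{geno}, one constant $L$ works for all
$j$, so
\[
\max_j\E\big|\hB_{jj}-B_{jj}-n^{-1}\tr(\SZ\SX)\big|\le Cn^{-1/2}.
\]
By the triangle inequality, every deterministic diagonal matrix $D$ with
nonnegative entries and trace one satisfies
\begin{equation}\label{weights}
\tr(\hB D)\simeq\tr(BD)+\omega b.
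\end{equation}
Take $D_0=I_p/p$ and $D_1=\Phi_{\beta\beta}/(p\phi_\beta^2)$. The second relation
in Condition~\ref{con2}(b) says that $\tr(\hB D_1)=\tr(\hB D_0)\{1+o_p(1)\}$, and
$\tr(\hB D_0)=O_p(1)$ by \eqref{weights}. Applying \eqref{weights} to both sides
and cancelling $\omega b$ gives $\tr(BD_1)\simeq\tr(BD_0)\to b'$, as required.
\end{proof}

When $\SZ=I_p$, the entry $\hB_{jj}$ is the sample LD score of variant $j$. The
term that cancels in Step~3 is then its familiar bias $p/n$; see, for example,
equation~(5) of \citet{ADS}.

\subsection{Results for $G^W_{\beta\alpha}$}\label{appB2}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Repeat the three steps, conditioning also on $W$ whenever a lemma or Chebyshev's
inequality is used. The bounds are uniform in $W$ because $\|R\|\le1/\lambda$.
In Step~1, take $a=R\SZ\alpha$ and $A=R\SZ R$, and form the score from $R\hb$.
Redefine $B=\SX A\SX$ and $\hB=\hSX A\hSX$. Steps~1 and~2 and the first relation
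in Condition~\ref{con3} give
\begin{align*}
n_z^{-1}y_z^T\hy_{\beta_W}&\simeq p^{-1}\tr(\SX R\SZ\Phi_{\beta\alpha})
\simeq\phi_{\beta\alpha}V_1,\\
n_z^{-1}\|\hy_{\beta_W}\|^2&\simeq p^{-1}\tr(B\Phi_{\beta\beta})+\omega V_2.
\end{align*}
Step~3 with this $A$ gives \eqref{weights} with $V_2$ in place of $b$. The second
relation in Condition~\ref{con3} then yields
$p^{-1}\tr(B\Phi_{\beta\beta})\simeq\phi_\beta^2V_3$.

The variables $V_1,V_2,V_3$ are bounded, and $V_3\ge0$. By Jensen's inequality
applied to the eigenvalues of $\hSW$,
\[
V_2\ge c^2p^{-1}\tr(R^2)\ge c^2\{p^{-1}\tr(\hSW)+\lambda\}^{-2}.
\]
Since $\E\tr(\hSW)=p$, we have $1/V_2=O_p(1)$. We may therefore divide and use
\eqref{par}, as in the proof of Theorem~\ref{thm1}.
\end{proof}

\end{document}
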